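# Noninteracting fermions at the top of a barrier: a short proof of convergence to the inverted parabola kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ground state of noninteracting spinless fermions on the line in a potential $V_0\,v(x/x_0)$. The shape $v$ is fixed, continuous and confining, and has a nondegenerate quadratic local maximum. Smith, Dean, Le Doussal, Majumdar and Schehr found that, for Fermi energies near this maximum, the local correlations are governed by a universal "inverted parabola kernel". We give a short proof that the rescaled kernel converges to it in the semiclassical (large-$N$) limit, uniformly for bounded rescaled positions and Fermi energy. The proof integrates one identity, for the overlap of the exact eigenfunctions with a Gaussian, along two segments in the complex time plane. It uses neither the spectral theory of the inverted oscillator nor any eigenfunction asymptotics. A beta integral then shows that the two known expressions for the kernel are equal, which the original work checked numerically.

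## I. Introduction

The positions of trapped noninteracting fermions in their ground state form a determinantal point process, so a single kernel fixes all their correlations. For a large number of particles this kernel has universal local limits: in one dimension, the sine kernel in the bulk and the Airy kernel at a regular edge [1]. Deleporte and Lambert proved these limits for smooth potentials, with error bounds, by semiclassical analysis [2]. Their edge theorem requires a nonzero slope of the potential.

The slope vanishes where the two Fermi gases of a double well meet. Smith, Dean, Le Doussal, Majumdar and Schehr found a new limit at this point, the *inverted parabola* (IP) kernel [3]. They replaced the potential by its quadratic Taylor polynomial and computed the kernel in three ways: from the continued oscillator propagator, from Barton's continuum eigenfunctions [4], and from the Green's function (see also [5]). The replacement was supported by power counting, and the propagator and eigenfunction formulas were compared numerically. The same propagator and eigenfunctions appear in the $c=1$ matrix model [6].

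The replacement needs justification, because it turns a confining Hamiltonian into one that is unbounded below and has continuous spectrum. We know of no published proof. The closest rigorous method is that of Borodin and Olshanski [7], adapted to differential operators by Bornemann [8]. Here it would call for the essential self-adjointness of the inverted oscillator, the theory of strong resolvent convergence, and a normalized expansion in parabolic cylinder functions. It would then give strong convergence of operators. The further passage to pointwise kernels, and hence to densities, is left open in [8, Remark 1.2].

In this paper we avoid all of these steps and never define the limiting Hamiltonian. The key observation is that *backward* evolution in imaginary time is bounded on the occupied states, because their energies are bounded above. The value of an occupied wave function at a point can therefore be traded for its overlap with a Gaussian of fixed width. The same identity, read in real time, gives the characteristic function of the energy in that Gaussian, and Lévy's continuity theorem completes the proof.

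The Gaussian is the propagator used in [3]. Controlling a Gaussian wave packet by Duhamel's formula goes back to Hepp and Hagedorn [9], and recovering a spectral function from real-time evolution is classical [10]. What we add is the backward step and its combination with these ideas.

Section II specifies the model and the limit. Section III recalls the kernel and lists the properties of the Gaussian. The result is stated and proved in Section IV and applied to counting statistics in Section V. Section VI treats nonzero temperature and concludes. The Gaussian calculations are checked in the Appendix.

## II. The model and its scales

The single particle Hamiltonian is

$$
\hat H=\frac{\hat p^2}{2m}+V(\hat x),\qquad V(x)=V_0\,v(x/x_0),\qquad V_0,x_0>0 . \tag{1}
$$

We assume only that $v$ is a fixed real continuous function with

$$
v(z)=1-cz^2+o(z^2)\quad (z\to0),\qquad v(z)\to+\infty\quad(|z|\to\infty), \tag{2}
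$$

where $c>0$. This covers all the double wells of [3], for instance $v(z)=(z^2-1)^2$. For a continuous confining potential, $L^2(\mathbb R)$ has an orthonormal basis of real $C^2$ eigenfunctions $\psi_k$, with energies $\epsilon_1<\epsilon_2<\cdots$ tending to infinity [11].

Let $\mu$ be the Fermi energy. As in [3], we set

$$
V_2=\frac{cV_0}{x_0^2},\qquad w_N=\frac{\hbar^{1/2}}{(mV_2)^{1/4}},\qquad \nu=\sqrt{\frac{2V_2}{m}},\qquad \mu_1=\frac{\mu-V_0}{\hbar\nu}. \tag{3}
$$

We study the limit

$$
w_N/x_0\to0,\qquad \mu_1\ \text{bounded}. \tag{4}
$$

It includes the large-$N$ scaling of [3], in which $V_0$ is of order $\mu$, $x_0$ is of order $\sqrt\mu$, and $w_N$ is of order one.

## III. The kernel and the propagator

### A. Determinantal structure

When all levels up to $\mu$ are filled, the $n$-point correlation functions are [1]

$$
R_n(x_1,\dots,x_n)=\det_{1\le j,l\le n}K_\mu(x_j,x_l),\qquad K_\mu(x,y)=\sum_{\epsilon_k\le\mu}\psi_k(x)\psi_k(y). \tag{5}
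$$

The number density is $N\rho_N(x)=K_\mu(x,x)$, where $N$ is the number of filled levels. We allow any real $\mu$, in particular $\mu=\epsilon_N$.

From now on the coordinates $x,y,z$ are measured in units of $\alpha=2^{-3/4}w_N$, and the $\psi_k$ are normalized in these units. Since $\hbar^2/(2m\alpha^2)=4V_2\alpha^2=\hbar\nu$, the Schrödinger equation becomes

$$
-\psi_k''+q\,\psi_k=E_k\psi_k,\qquad E_k=\frac{\epsilon_k-V_0}{\hbar\nu},\qquad q(z)=\frac{v(\gamma z)-1}{4c\gamma^2}, \tag{6}
$$

with $\gamma=\alpha/x_0\to0$. By (2), $q(z)\to-z^2/4$ uniformly on bounded intervals. The rescaled kernel is

$$
w_NK_\mu(w_NX,w_NY)=2^{3/4}K(2^{3/4}X,2^{3/4}Y),\qquad K(x,y)=\sum_{E_k\le\mu_1}\psi_k(x)\psi_k(y). \tag{7}
$$

We write $\langle f,g\rangle=\int fg\,dz$, and $\|\cdot\|$ for the norm of $L^2(\mathbb R)$.

### B. The Gaussian propagator

For $0<\operatorname{Re}\tau<\pi$ we define, with the principal square root,

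$$
G_\tau(x,y)=\frac1{\sqrt{4\pi\sin\tau}}\exp\left[-\frac{(x^2+y^2)\cos\tau-2xy}{4\sin\tau}\right]. \tag{8}
$$

This is Mehler's formula at imaginary frequency. We use it only as an explicit function with four elementary properties (see the Appendix).

**(G1)** It is symmetric in $x,y$, and $\partial_\tau G_\tau=(\partial_y^2+y^2/4)\,G_\tau$.

**(G2)** On each vertical line in the strip, $G_\tau$ and each of its derivatives in $x,y$ are $O(e^{-|\operatorname{Im}\tau|/2})$, uniformly for bounded $x,y$.

**(G3)** For $0<\operatorname{Re}\tau<\pi/2$, the function $g_\tau(z)=G_\tau(x,z)$ is a decaying Gaussian, and $\|g_\tau\|+\|g_\tau'\|$ is continuous in $(\tau,x)$. As $\tau\to0^+$ along the real axis, this sum is $O(\tau^{-3/4})$ uniformly for bounded $x$, and $\langle f,g_\tau\rangle\to f(x)$ for every continuous $f$ of compact support.

**(G4)** If $\sigma$ and $\tau$ have real parts in $(0,\pi/2)$, then $\int G_\sigma(x,z)G_\tau(y,z)\,dz=G_{\sigma+\tau}(x,y)$.

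## IV. Density and kernel in the critical region

We can now state the main result of [3] in precise form.

**Theorem.** *Let $v$ be a fixed real continuous function satisfying (2). In the limit $w_N/x_0\to0$, uniformly for $X,Y,\mu_1$ in bounded sets,*

$$
w_NK_\mu(w_NX,w_NY)\longrightarrow\mathcal K^{IP}(X,Y;\mu_1), \tag{9}
$$

*where*

$$
\mathcal K^{IP}(X,Y;\mu_1)=\int_{\mathcal C}\frac{d\tau}{2^{5/4}\pi^{3/2}i\tau\sqrt{\sin\tau}}\exp\left[\mu_1\tau+\frac{(X+Y)^2\tan\frac\tau2-(X-Y)^2\cot\frac\tau2}{2\sqrt2}\right] \tag{10}
$$

*and $\mathcal C$ is any upward line $\operatorname{Re}\tau=\tau_0\in(0,\pi)$. In particular, $w_NN\rho_N(w_NX)$ converges to $F_1^{IP}(X;\mu_1)=\mathcal K^{IP}(X,X;\mu_1)$. Moreover,*

$$
\mathcal K^{IP}(X,Y;\mu_1)=2^{3/4}\sum_{\pm}\int_{-\mu_1}^\infty\tilde\phi_{a,\pm}(2^{3/4}X)\,\tilde\phi_{a,\pm}(2^{3/4}Y)\,da, \tag{11}
$$

*with*

$$
\begin{aligned}
\tilde\phi_{a,+}(x)&=\frac{e^{-\pi a/4}\left|\Gamma\left(\frac14+\frac{ia}2\right)\right|}{2^{5/4}\pi}\,u_+(x), &
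u_+(x)&=e^{-ix^2/4}\,{}_1F_1\!\left(\tfrac14-\tfrac{ia}2,\tfrac12,\tfrac{ix^2}2\right),\\
\tilde\phi_{a,-}(x)&=\frac{e^{-\pi a/4}\left|\Gamma\left(\frac34+\frac{ia}2\right)\right|}{2^{3/4}\pi}\,u_-(x), &
u_-(x)&=x\,e^{-ix^2/4}\,{}_1F_1\!\left(\tfrac34-\tfrac{ia}2,\tfrac32,\tfrac{ix^2}2\right).
\end{aligned} \tag{12}
$$

### A. The propagator representation

Fix $\tau_0\in(0,\pi)$ and put $b=\tau_0/2$. By (7) and (8), the statement (9)–(10) reads

$$
K(x,y)\longrightarrow\int_{\mathcal C}\frac{d\tau}{2\pi i\tau}\,e^{\mu_1\tau}G_\tau(x,y). \tag{13}
$$

The right side is continuous in $(x,y,\mu_1)$ by (G2). To obtain uniformity on bounded sets, it is therefore enough to prove (13) along every sequence with $\gamma\to0$ and $(x,y,\mu_1)\to(x_*,y_*,\mu_*)$. We fix such a sequence.

*The identity.* Take a smooth function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Set $\chi(z)=\chi_0(z/R)$, and let $R\to\infty$ so slowly that

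$$
\eta:=\sup_{|z|\le2R}\left|q(z)+z^2/4\right|+2\sup|\chi'|+\sup|\chi''|\longrightarrow0 .
$$

By (G1), the truncated Gaussian almost solves the imaginary-time equation of the true potential:

$$
r_\tau:=(\partial_\tau-\partial_z^2+q)(\chi g_\tau)=\left(q+\tfrac{z^2}4\right)\chi g_\tau-2\chi'g_\tau'-\chi''g_\tau,
\qquad \|r_\tau\|\le\eta\left(\|g_\tau\|+\|g_\tau'\|\right). \tag{14}
$$

Let $c_k(\tau,x)=\langle\psi_k,\chi g_\tau\rangle$. Two integrations by parts and (6) give

$$
\frac{d}{d\tau}\left[e^{\tau E_k}c_k(\tau,x)\right]=e^{\tau E_k}\langle\psi_k,r_\tau\rangle . \tag{15}
$$

We integrate (15) from $0$ to $b$, and then from $b$ to $b+it$. In both cases we bound the right side by Minkowski's integral inequality and Bessel's inequality, $\sum_k|\langle\psi_k,r_\tau\rangle|^2\le\|r_\tau\|^2$.

*From $0$ to $b$.* By (G3), $c_k(0^+,x)=\psi_k(x)$ as soon as $R>|x|$. On this segment $e^{\tau E_k}\le e^{b|\mu_1|}$ for every occupied level, however deep it lies. Hence

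$$
\Big(\sum_{E_k\le\mu_1}\left|e^{bE_k}c_k(b,x)-\psi_k(x)\right|^2\Big)^{1/2}\le e^{b|\mu_1|}\int_0^b\|r_s\|\,ds=O(\eta), \tag{16}
$$

because $s^{-3/4}$ is integrable at zero. Bessel's inequality also gives $\sum_kc_k(b,x)^2\le\|g_b\|^2=O(1)$. The same estimates hold at $y$, so the Cauchy–Schwarz inequality yields

$$
K(x,y)=\int_{(-\infty,\mu_1]}e^{\tau_0E}\,dM_{xy}(E)+O(\eta),\qquad M_{xy}:=\sum_kc_k(b,x)\,c_k(b,y)\,\delta_{E_k}. \tag{17}
$$

The finite signed measure $M_{xy}$ involves all levels, occupied or not.

*From $b$ to $b+it$.* Fix a real $t$. On this segment the modulus of $e^{\tau E_k}$ is constant. Integrating (15) and dividing by $e^{(b+it)E_k}$, we get

$$
\Big(\sum_k\left|c_k(b+it,x)-e^{-itE_k}c_k(b,x)\right|^2\Big)^{1/2}\le\left|\int_0^t\|r_{b+is}\|\,ds\right|=O(\eta). \tag{18}
$$

Pair the sequence in (18) with $c_k(b,y)$ and apply Parseval's identity. Dominated convergence and (G4) then give

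$$
\int e^{-itE}\,dM_{xy}(E)=\int\chi(z)^2\,G_{b+it}(x,z)\,G_b(y,z)\,dz+O(\eta)\longrightarrow G_{\tau_0+it}(x_*,y_*). \tag{19}
$$

*The limit.* We use Lévy's continuity theorem together with Fourier inversion, in the following form [12]. Let $M_n$ be finite positive measures whose transforms $\int e^{-itE}dM_n(E)$ converge, for every real $t$, to a continuous integrable function $\varphi(t)$. Then, for every bounded $f$ with finitely many discontinuities,

$$
\int f\,dM_n\to\int f(E)\,p(E)\,dE,\qquad p(E)=\frac1{2\pi}\int e^{itE}\varphi(t)\,dt .
$$

The two measures $M_{xx}+M_{yy}\pm2M_{xy}$ are positive, since their weights are squares. By (19) and (G2) the theorem applies to both. We take $f(E)=e^{\tau_0E}\,\mathbf 1_{E\le\mu_*}$. For each measure the integral is monotone in the threshold and its limit is continuous in the threshold, so the moving threshold $\mu_1$ gives the same limit as $\mu_*$. Subtracting the two results and using (17), we find

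$$
K(x,y)\longrightarrow\int_{-\infty}^{\mu_*}D(x_*,y_*;E)\,dE,\qquad D(x,y;E):=\int_{\mathcal C}\frac{d\tau}{2\pi i}\,e^{E\tau}G_\tau(x,y). \tag{20}
$$

The double integral converges absolutely by (G2). Integrating over $E$ first produces the factor $e^{\mu_*\tau}/\tau$, which proves (13), and with it (9) and (10). Since $K$ does not depend on $\tau_0$, neither does its limit.

### B. The eigenfunction representation

To prove (11) we evaluate $D$, choosing $\tau_0=\pi/2$. By (G2) we may differentiate under the integral sign and integrate by parts in $\tau$. Then (G1) gives

$$
\left(\partial_x^2+\tfrac{x^2}4+E\right)D=\left(\partial_y^2+\tfrac{y^2}4+E\right)D=0. \tag{21}
$$

Put $a=-E$. The substitution $u=e^{-ix^2/4}w(s)$, with $s=ix^2/2$, turns $u''+(x^2/4-a)u=0$ into Kummer's equation $sw''+(\frac12-s)w'-(\frac14-\frac{ia}2)w=0$. Thus the functions $u_+$ and $u_-$ in (12) are its solutions with $(u(0),u'(0))=(1,0)$ and $(0,1)$, respectively.

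Expand $D$ in this basis in each variable. The cross terms are absent because $\partial_xG_\tau$ and $\partial_yG_\tau$ vanish at $x=y=0$. Therefore

$$
D(x,y;E)=D(0,0;E)\,u_+(x)u_+(y)+\partial_x\partial_yD(0,0;E)\,u_-(x)u_-(y). \tag{22}
$$

On the line $\tau=\pi/2+it$ we have $\sin\tau=\cosh t$, so

$$
G_\tau(0,0)=\frac{(\cosh t)^{-1/2}}{2\sqrt\pi},\qquad \partial_x\partial_yG_\tau(0,0)=\frac{(\cosh t)^{-3/2}}{4\sqrt\pi}.
$$

Both coefficients in (22) now follow from Euler's beta integral. With $s=e^{2t}$ and $\lambda>0$,

$$
\int_{-\infty}^\infty\frac{e^{iEt}\,dt}{(\cosh t)^{2\lambda}}=2^{2\lambda-1}\int_0^\infty\frac{s^{\lambda+iE/2-1}}{(1+s)^{2\lambda}}\,ds=\frac{2^{2\lambda-1}}{\Gamma(2\lambda)}\left|\Gamma\!\left(\lambda+\tfrac{iE}2\right)\right|^2. \tag{23}
$$

Taking $\lambda=1/4$ and $\lambda=3/4$ gives

$$
D(0,0;E)=\frac{e^{\pi E/2}\left|\Gamma\left(\frac14+\frac{iE}2\right)\right|^2}{2^{5/2}\pi^2},\qquad
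\partial_x\partial_yD(0,0;E)=\frac{e^{\pi E/2}\left|\Gamma\left(\frac34+\frac{iE}2\right)\right|^2}{2^{3/2}\pi^2}. \tag{24}
$$

These are the squares of the prefactors in (12). Hence $D(x,y;-a)=\sum_\pm\tilde\phi_{a,\pm}(x)\tilde\phi_{a,\pm}(y)$, and (11) follows from (20) and (7). This completes the proof of the theorem. ∎

## V. Counting statistics near the maximum

Under the assumptions of the theorem, (5) and (9) show that every rescaled correlation function converges, uniformly on bounded sets, to the corresponding determinant of $\mathcal K^{IP}$.

Let $N_{[-L,L]}$ be the number of fermions in $[-L,L]$, with $\ell=L/w_N$ and $\mu_1$ fixed. Its mean and variance are integrals of $R_1$ and $R_2$ over bounded sets, so

$$
\begin{aligned}
\langle N_{[-L,L]}\rangle&\to\mathcal N(\ell;\mu_1)=\int_{-\ell}^{\ell}F_1^{IP}(X;\mu_1)\,dX,\\
\operatorname{Var}N_{[-L,L]}&\to\mathcal N(\ell;\mu_1)-\int_{-\ell}^{\ell}\!\int_{-\ell}^{\ell}\mathcal K^{IP}(X,Y;\mu_1)^2\,dX\,dY .
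\end{aligned} \tag{25}
$$

These are the scaling forms found in [3].

The probability that the interval is empty is $\sum_{n\ge0}\frac{(-1)^n}{n!}\int_{[-L,L]^n}R_n$. The determinant of a positive semidefinite matrix is at most the product of its diagonal entries. The $n$-th term is thus at most $(2\ell C)^n/n!$ in modulus, where $C$ bounds the rescaled density on $[-\ell,\ell]$. We may pass to the limit term by term, and the hole probability tends to the Fredholm determinant $\operatorname{Det}(I-\mathcal K^{IP})$ on $[-\ell,\ell]$.

## VI. Discussion and conclusion

### A. Nonzero temperature

In the grand canonical ensemble the kernel in our units is [1]

$$
\sum_k n(E_k)\,\psi_k(x)\psi_k(y),\qquad n(E)=\frac1{1+e^{\beta(E-\tilde\mu_1)}} .
$$

Here $\beta=\hbar\nu/T>0$ and the rescaled chemical potential $\tilde\mu_1$ are held fixed. Choose $0<\tau_0<\min(\beta,\pi)$. Then $n(E)e^{2sE}\le e^{\tau_0|\tilde\mu_1|}$ for all real $E$ and $0\le s\le b$.

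It follows that (16) holds with the sum over occupied levels replaced by the sum over all levels with weights $n(E_k)$. Equation (19) is unchanged, and we apply Lévy's theorem to the bounded function $f(E)=n(E)e^{\tau_0E}$. The kernel therefore converges, uniformly for bounded $x,y$, to

$$
\int_{-\infty}^\infty n(E)\,D(x,y;E)\,dE . \tag{26}
$$

After the rescaling (7), this is the finite temperature kernel of [3].

### B. Conclusion

The convergence to the IP kernel rests on the single identity (15). The potential enters the estimates only through $\eta$, which measures its distance from a parabola near the maximum. This is why the depth, symmetry and smoothness of the wells play no role.

The proof also accounts for two features of the formulas in [3]. The range $0<\tau_0<\pi$ corresponds to the range $0<b<\pi/2$ in which the Gaussian $g_b$ is square integrable. The normalization of the continuum eigenfunctions, usually extracted from their behavior at infinity, is fixed at the origin by (23).

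We have not addressed the rate of convergence or higher dimensions. The crossovers to the sine and Airy kernels are properties of the explicit formula (10) and are discussed in [3].

## Appendix: Properties of the Gaussian propagator

**(G1).** Symmetry is clear. Differentiating (8) gives

$$
\frac{\partial_\tau G_\tau}{G_\tau}=-\frac{\cot\tau}2+\frac{x^2+y^2-2xy\cos\tau}{4\sin^2\tau},\qquad
\frac{\partial_y^2G_\tau}{G_\tau}=-\frac{\cot\tau}2+\frac{(x-y\cos\tau)^2}{4\sin^2\tau}.
$$

The difference of these expressions is $y^2/4$.

**(G2).** For $\tau=\tau_0+it$ we have $\operatorname{Re}\sin\tau=\sin\tau_0\cosh t>0$ and $|\cos\tau|\le\cosh t$. Thus $\sqrt{\sin\tau}$ is holomorphic in the strip. On each vertical line, $\cot\tau$ and $1/\sin\tau$ are bounded and the prefactor in (8) is $O(e^{-|t|/2})$. Derivatives in $x,y$ only multiply $G_\tau$ by polynomials in $x$, $y$, $\cot\tau$ and $1/\sin\tau$.

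**(G3).** The coefficient of $z^2$ in the exponent of $g_\tau$ is $-\frac14\cot\tau$, and

$$
\operatorname{Re}\cot\tau=\frac{\sin(2\operatorname{Re}\tau)}{2|\sin\tau|^2}>0\qquad\text{for }0<\operatorname{Re}\tau<\frac\pi2 .
$$

This gives Gaussian decay, locally uniformly in $(\tau,x)$, and hence the continuity of the norms. For real $\tau\in(0,\pi/2)$, completing the square gives

$$
g_\tau(z)=\frac{e^{(x^2/4)\tan\tau}}{\sqrt{\cos\tau}}\cdot\frac1{\sqrt{4\pi\tan\tau}}\exp\left[-\frac{(z-x/\cos\tau)^2}{4\tan\tau}\right].
$$

As $\tau\to0^+$, the first factor tends to $1$ uniformly for bounded $x$. The rest is the normal density with mean $x/\cos\tau$ and variance $2\tan\tau$, which concentrates at $x$. Its norm is a constant times $(\tan\tau)^{-1/4}$, and the norm of its derivative is a constant times $(\tan\tau)^{-3/4}$.

**(G4).** Both sides are holomorphic in $\sigma$ and $\tau$, so we may take these real. Put

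$$
A=\cot\sigma+\cot\tau=\frac{\sin(\sigma+\tau)}{\sin\sigma\sin\tau},\qquad B=\frac x{\sin\sigma}+\frac y{\sin\tau}.
$$

The integral over $z$ is $\int e^{-Az^2/4+Bz/2}dz=\sqrt{4\pi/A}\;e^{B^2/(4A)}$, where

$$
\frac{B^2}A=x^2\cot\sigma+y^2\cot\tau-\frac{(x^2+y^2)\cos(\sigma+\tau)-2xy}{\sin(\sigma+\tau)} .
$$

Multiplying by the remaining factor $(4\pi)^{-1}(\sin\sigma\sin\tau)^{-1/2}e^{-(x^2\cot\sigma+y^2\cot\tau)/4}$ gives $G_{\sigma+\tau}(x,y)$.
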